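\documentclass[preprint]{elsarticle}
\usepackage{enumerate,amsthm,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\hub}{\operatorname{Hub}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Momentum and Long Steps: Algorithmic Instability and Overfitting on Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minibatch stochastic gradient descent (SGD) learns smooth convex problems at the optimal rate, and with a linear speedup, even when it reuses its data. Acceleration promises the same accuracy in far fewer rounds. Accelerated methods are known to be unstable, but this leaves open whether they actually overfit. We prove that they do. For $n$ examples, we construct smooth, convex and Lipschitz losses in dimension $O(n)$ on which Nesterov's method has constant excess population risk at every iteration after the first $O(\log n)$. The minibatch method fails in the same way after a few epochs. With the best step size and the best polynomially bounded stopping time, the worst-case risk of the full-batch method is $\Theta(1/\log^2n)$, against $O(1/\sqrt n)$ for gradient descent. The silver step size schedule also has constant risk. For constant momentum, we determine the exact step size at which polynomial rates are lost. All our lower bounds follow from a converse of the stability argument: for a broad class of gradient methods, instability implies overfitting.
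\end{abstract}
\end{frontmatter}

\section{Introduction}

In parallel training, the scarce resource is the number of sequential rounds. Minibatches reduce this number by lowering the variance of each step~\citep{dekel}. Lei, Sun and Liu~\citep{lsl} showed that the saving survives when examples are reused and performance is measured on test data. For smooth convex losses, their stability analysis gives the optimal risk $O(1/\sqrt n)$ after $O(n/b)$ rounds with batch size $b\lesssim\sqrt n$.

To go below $\sqrt n$ rounds one needs acceleration. With fresh examples in every round, accelerated minibatch methods reach the same risk in $O(n^{1/4})$ rounds~\citep{cotter,lan}. In practice, however, momentum is run for many epochs on a fixed dataset. Does it still generalize?

Chen, Jin and Yu~\citep{cjy} proved that Nesterov's method is stable on quadratics and conjectured the same for smooth convex losses. Attia and Koren~\citep{ak21} refuted the conjecture by showing that perturbations can grow exponentially. This rules out one way of proving generalization, but it does not answer the question. Their example is one-dimensional, and in one dimension uniform convergence applies to every algorithm with bounded outputs. To our knowledge, all known examples in which a convergent gradient method has constant excess risk after $o(\sqrt n)$ steps on a convex problem use nonsmooth losses.

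We answer the question in the negative and locate the boundary between the two behaviors. Our contributions are the following.

\smallskip\noindent 1. We show that Nesterov's method overfits smooth convex losses. Its excess risk is constant for every realization of the dataset and at all sufficiently late iterations. The result covers every batch size, as well as the heavy-ball method with large momentum. For full batches, optimal early stopping gives the rate $\Theta(1/\log^2n)$. Reaching risk $\epsilon$ therefore takes $\exp(\Theta(\epsilon^{-1/2}))$ examples.

\smallskip\noindent 2. For constant momentum $\beta$ we find a sharp threshold. For the heavy-ball method on $L$-smooth losses, it is the step size $2(1-\beta)^2/((1+\beta)L)$. Below it, the optimal rate and the linear speedup persist. Above it, the full-batch method has risk $\Omega(1/\log^2n)$ at every stopping time.

\smallskip\noindent 3. We prove that, up to a polynomial change of the sample size, stability is \emph{necessary} for a broad class of gradient methods to generalize. The same technique shows that acceleration by long steps~\citep{silver}, which uses no momentum, overfits as well.

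\smallskip
Section~\ref{sec:work} reviews earlier results and Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:mom} and~\ref{sec:lin} state our results for momentum SGD and for general linear methods. Sections~\ref{sec:pmom} and~\ref{sec:plin} contain the proofs, and Section~\ref{sec:con} concludes.

\section{Related Work\label{sec:work}}

Three lines of research are relevant here.

\smallskip
\textbf{Algorithmic stability}. Stability implies generalization~\citep{be}, and SGD is stable on smooth convex losses when the step size is at most $2/L$~\citep{hrs}. Refinements remove the Lipschitz assumption~\citep{ly} and cover minibatch and local SGD~\citep{lsl}. A weak, averaged form of stability characterizes learnability~\citep{ssss}. Our converse is of a different kind. It starts from a single worst-case pair of datasets and produces a distribution on which the same algorithm fails.

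\smallskip
\textbf{Momentum}. Besides~\citep{cjy,ak21}, the stability of momentum methods was studied in~\citep{rk,lwy}, and a stable accelerated method based on explicit regularization was designed in~\citep{ak22}. Stability for sufficiently small steps is thus not new. Our contribution there is the exact range and the failure of generalization outside it. Step size conditions of the same form occur for inertial iterations with cocoercive operators~\citep{ac}, where planar rotations are the extremal examples~\citep{am}. Rotations and convex interpolation were combined in~\citep{gtd} to construct cycles of the heavy-ball method.

\smallskip
\textbf{Overfitting in convex learning}. Some empirical risk minimizers overfit in high dimension~\citep{ssss}, even for smooth losses~\citep{feldman}. For nonsmooth losses, gradient descent~\citep{akl,ssk,livni} and multi-pass SGD~\citep{vkl} can be steered to such points. We borrow the penalty on nearly orthogonal codewords from~\citep{feldman}, the idea of recording the dataset in the iterate from~\citep{ssk,livni}, and the use of convex interpolation~\citep{thg} to realize data-dependent trajectories from~\citep{livni}. These steering arguments rely on discontinuous gradients. With smooth losses, a single example has only a tiny immediate effect, and the algorithm itself must be made to amplify it.

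\section{Problem Setup\label{sec:setup}}

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn independently from a distribution $\mathcal D$, and let $f(w;z)$ be a loss with $w\in\rbb^d$. The population and empirical risks are $F(w)=\ebb_zf(w;z)$ and $F_S(w)=\frac1n\sum_if(w;z_i)$. Norms are Euclidean unless indicated. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

\begin{definition}[Admissible Problem]
A pair $(f,\mathcal D)$ is \emph{admissible} if every $f(\cdot;z)$ is nonnegative, convex, $1$-Lipschitz and $1$-smooth, and $F$ has a minimizer $w^*$ with $\|w^*\|\le1$. For an algorithm with output $\hat w$, we write $\ecal_n(\hat w)$ for the supremum of $\ebb F(\hat w)-F(w^*)$ over admissible problems in all dimensions.
\end{definition}

For $L$-smooth, $LB$-Lipschitz losses with $\|w^*\|\le B$, replace each step size $\eta$ below by $\eta L$ and multiply each risk by $LB^2$.

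At step $t=0,1,\dots$ a method takes a batch $J_t$ of $b\le n$ indices and computes $g_t=\frac1b\sum_{i\in J_t}\nabla f(v_t;z_i)$ at a query point $v_t$. We say that the batches \emph{cover by time $T_0$} if every index occurs in $J_0,\dots,J_{T_0-1}$. Full batches have $T_0=1$, and shuffled epochs have $T_0=\lceil n/b\rceil$. Sampling with replacement has $T_0=\lceil2(n/b)\log n\rceil$ with probability at least $1-1/n$.

\begin{definition}[Linear Method]
A method is \emph{linear} if $v_t=-\sum_{s<t}H_{t,s}g_s$ for fixed numbers $H_{t,s}$. An \emph{output} is a fixed finite linear combination of the $g_s$. Put $h_t=\sum_{s<t}H_{t,s}$. For $K\ge1$, the method is \emph{$K$-regular up to $T$} if
\[
H_{t,s}\ge1/K,\qquad h_t-h_s\ge1/K,\qquad h_t\le K\qquad(0\le s<t\le T).
\]
\end{definition}

We use two standard facts. Let $\hub(x)=\|x\|^2/2$ if $\|x\|\le1$, and $\hub(x)=\|x\|-1/2$ otherwise.

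\begin{lemma}[\citep{be,hrs}]\label{lem:stab}
Suppose $\ebb\|\hat w(S)-\hat w(S')\|\le\epsilon$ whenever $S$ and $S'$ differ in one example, the expectation being over the batches. If every $\psi(\cdot;z)$ is $1$-Lipschitz, then $\big|\ebb\big[\frac1n\sum_i\psi(\hat w;z_i)-\ebb_z\psi(\hat w;z)\big]\big|\le\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:slow}
If $\hat w=-\sum_sa_sg_s$ with $\sum_s|a_s|\le h$, then $\ecal_n(\hat w)\ge\frac1{16}\min\{1,1/h\}$.
\end{lemma}
\begin{proof}
Take $f(w;z)=\mu\hub(w-1)$ on $\rbb$ with $\mu=\min\{1,1/(2h)\}$. Then $|\hat w|\le1/2$, so the excess risk is at least $\mu/8$.
\end{proof}

\section{Generalization of Momentum SGD\label{sec:mom}}

Given $\eta>0$, $\beta_t\in[0,1)$ and $\gamma\in[0,1]$, momentum SGD starts from $w_{-1}=w_0=0$ and iterates
\begin{equation}\label{mom}
v_t=w_t+\gamma\beta_t(w_t-w_{t-1}),\qquad w_{t+1}=w_t+\beta_t(w_t-w_{t-1})-\eta g_t.
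\end{equation}
The choice $\gamma=0$ is the heavy-ball method~\citep{polyak}. By \emph{Nesterov's method}~\citep{nesterov} we mean $\gamma=1$ and $\beta_t=(t-1)_+/(t+2)$. Table~\ref{tab} collects our results for full batches.

\begin{table}[ht]
\caption{Worst-case excess population risk with full batches. Here $\tau=\sqrt\eta\,T$, and $\eta^*$ is given by Eq.~\eqref{thr}. In the two rows on constant momentum, the constants depend on $\eta,\beta,\gamma$.\label{tab}}
\centering\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}\hline
Method&Number of steps $T$&Risk\\\hline
Nesterov&$1\le\tau\le\frac14\log n$&$\Theta(\tau^{-2})$\\\hline
Nesterov&$\tau\ge C\log(n/\eta)$&$\Omega(1)$\\\hline
constant momentum, $\eta<\eta^*$&of order $\sqrt n$&$O(n^{-1/2})$\\\hline
constant momentum, $\eta>\eta^*$&any&$\Omega(\log^{-2}n)$\\\hline
silver step sizes&$T\ge C\log n$&$\Omega(1)$\\\hline
\end{tabular}
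\end{table}

\subsection{Accelerated Case}

Put $\pi_{s,j}=\prod_{i=s+1}^j\beta_i$. We call an integer $R$ a \emph{memory length} of $\{\beta_t\}$ if
\begin{equation}\label{memory}
1-\beta_t\le\frac6R\quad(R/2\le t\le6R),\qquad\sum_{j\ge s}\pi_{s,j}\le6R\quad(0\le s\le6R).
\end{equation}
For Nesterov's method $\sum_{j\ge s}\pi_{s,j}=(s+2)/2$, so every $R\ge2$ is a memory length. For constant momentum $\beta$, every integer $R$ with $1/6\le(1-\beta)R\le6$ is one. Our main theorem is proved in Section~\ref{sec:pmain}.

\begin{theorem}[Overfitting of Momentum SGD: Accelerated Case]\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $\eta\le1$, and let $R$ be a memory length with
\[
R\ge\max\big\{T_0/2,\ C\eta^{-1/2}\log(n/\eta)\big\}.
\]
Then there is an admissible problem in dimension at most $Cn$ such that, for every dataset of size $n$ and all batches that cover by time $T_0$,
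\[
F(w_T)-F(w^*)\ge c\qquad\text{for all }T\ge6R.
\]
\end{theorem}

\begin{remark}[Explanation]
The failure is not one of optimization. In our construction, the empirical gradient has norm at most $1/n$ at every query from step $6R$ on. The dimension has the optimal order, because uniform convergence holds on bounded sets when $d=o(n)$. On the same problem, gradient descent with $\sqrt n$ steps has risk $O(1/\sqrt n)$.
\end{remark}

\begin{remark}[Linear speedup]
One pass of an accelerated minibatch method attains the risk $O(1/\sqrt n)$ for $b\lesssim n^{3/4}$, with a step size satisfying $\eta(n/b)^2\asymp\sqrt n$~\citep{cotter,lan}. For such a step size and large $n$, Theorem~\ref{thm:main} applies to Nesterov's method with $R=\lceil T_0/2\rceil$. With shuffling, its risk is therefore constant from three steps after the third epoch onward. With replacement, $O(\log n)$ passes suffice with high probability.
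\end{remark}

The next corollary shows how little early stopping can recover. It is proved in Section~\ref{sec:pcor}.

\begin{corollary}\label{cor}
Consider Nesterov's method with full batches and $\eta\le1$, and let $\tau=\sqrt\eta\,T$. There is a universal constant $C$ such that the following hold.
\begin{enumerate}[1.]
\item If $1\le\tau\le\frac14\log n$, then $\ecal_n(w_T)\asymp\tau^{-2}$.
\item If $\tau\ge C\log(n/\eta)$, then $\ecal_n(w_T)\gtrsim1$.
\item The infimum of $\ecal_n(w_T)$ over $\eta\le1$ and $T\le n^{10}$ is $\asymp1/\log^2n$.
\end{enumerate}
\end{corollary}

\subsection{Constant Momentum Case}

Now let $\beta_t=\beta$. Write $\bar v_T=\frac1T\sum_{t<T}v_t$, $\bar\eta=\eta/(1-\beta)$ and
\begin{equation}\label{thr}
\eta^*=\frac{2(1-\beta)^2}{1+\beta-2\gamma\beta(1-\beta)}.
\end{equation}
For $\beta=0$ this is the familiar value $2$ from~\citep{hrs}. The next two theorems are proved in Section~\ref{sec:pconst}.

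\begin{theorem}[Risk Bounds Below the Threshold]\label{thm:below}
Use full batches or sample with replacement, and let $\theta=\eta/\eta^*$. If $\theta\le1$, then changing one example moves $v_t$ by at most $4\bar\eta t/n$ in expectation. If $\theta<1$, then
\[
\ecal_n(\bar v_T)\lesssim\frac1{(1-\theta)^2}\Big(\frac1{\bar\eta T}+\frac\theta b+\frac{1+\bar\eta T}n\Big).
\]
\end{theorem}

\begin{theorem}[Overfitting Above the Threshold]\label{thm:above}
Let $\eta>\eta^*$. There are $c,C>0$, depending only on $\eta,\beta,\gamma$, with the following property. For all $n$ and $T_0$ there is an admissible problem in dimension at most $Cn$ such that, for every dataset of size $n$, all batches that cover by time $T_0$, and $\hat w\in\{w_T,\bar v_T\}$,
\[
F(\hat w)-F(w^*)\ge\frac c{(T_0+\log n)^2}\qquad\text{for all }T\ge C(T_0+\log n).
\]
\end{theorem}

\begin{remark}[Sharp transition]
Fix $\eta,\beta,\gamma$ and use full batches. If $\eta<\eta^*$, then $\bar\eta T\asymp\sqrt n$ gives the rate $n^{-1/2}$. If $\eta>\eta^*$, then Theorem~\ref{thm:above} for large $T$ and Lemma~\ref{lem:slow} for small $T$ give $\ecal_n(\bar v_T)=\Omega(\log^{-2}n)$ at every stopping time. For the heavy-ball method with $\beta=0.9$ we have $\eta^*\approx0.0105$, whereas its optimization error converges for all $\eta<0.2$~\citep{gfj}.

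For fixed $\beta$ and $b\le\sqrt n$, the choice $\theta=b/(2\sqrt n)$ gives the optimal rate in $O(n/b)$ rounds, as in~\citep{lsl}. But $\eta\le\eta^*$ forces $\bar\eta\le2$. By Lemma~\ref{lem:slow}, no parameters in the stable range reach this rate in $o(\sqrt n)$ rounds.
\end{remark}

\section{Generalization of Linear Methods\label{sec:lin}}

The mechanism behind these results is not specific to momentum. The following two theorems are proved in Section~\ref{sec:plin}.

\begin{theorem}[Instability Implies Overfitting]\label{thm:conv}
Consider a full-batch linear method that is $K$-regular up to $T$ and outputs $v_T$. Take two datasets of size $m\ge2^{25}n^5K^{13}$ that differ in one example. Assume that their losses are convex, $\frac12$-smooth and $\frac14$-Lipschitz, and that one of the two empirical risks has a minimizer of norm at most $\frac12$. If the two outputs are at distance $r\ge1/n$, then there is an admissible problem on which, for every dataset of size $n$,
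\[
F(v_T)-F(w^*)\ge\min\{r,1\}^2/512.
\]
\end{theorem}

\begin{remark}[Necessity of stability]
In contrapositive form, a method with $\ecal_n(v_T)\le\epsilon<1/512$ moves its output by at most $O(\sqrt\epsilon+1/n)$ on \emph{every} such pair of neighboring datasets of size $\mathrm{poly}(n,K)$. So any dimension-free risk bound for these methods, however it is proved, entails a worst-case stability bound.
\end{remark}

Let $\varrho=1+\sqrt2$, and let $\nu(j)$ be the exponent of $2$ in $j$. The \emph{silver schedule} is
\[
v_{t+1}=v_t-\eta_tg_t,\qquad\eta_t=1+\varrho^{\nu(t+1)-1}.
\]
After $T=2^k-1$ full-batch steps its optimization error is $O(T^{-\log_2\varrho})$, and its steps sum to $\varrho^k-1$~\citep{silver}.

\begin{theorem}[Overfitting of Long Steps]\label{thm:silver}
There are universal $c,C>0$ such that for $T=2^k-1\ge\max\{3T_0,C\log n\}$ the following holds. On some admissible problem in dimension at most $Cn$, the silver schedule has $F(v_T)-F(w^*)\ge c$ for every dataset of size $n$ and all batches that cover by time $T_0$.
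\end{theorem}

\section{Proofs on Momentum SGD\label{sec:pmom}}

\subsection{From Two Trajectories to a Learning Problem}

We first prove two lemmas on general linear methods. One turns a pair of diverging trajectories into a learning problem. The other produces such pairs.

Fix $\ell\in[1/2,1)$, integers $1\le T_0\le T_1$, and a method that is $K$-regular up to $T_1$. Put
\[
\vartheta=1-\ell,\qquad\delta=2^{-20}\vartheta^3n^{-5}K^{-11}.
\]
For triples $(u_i,g_i,\phi_i)$ consisting of two vectors and a number, define the \emph{slack}
\[
Q(i,j)=\phi_j-\phi_i-\langle g_i,u_j-u_i\rangle.
\]
If $u_i=v_i-g_i/\ell$ and $\phi_i=P(v_i)-\|g_i\|^2/(2\ell)$ for a function $P$, then
\begin{equation}\label{slack}
Q(i,j)=P(v_j)-P(v_i)-\langle g_i,v_j-v_i\rangle-\|g_i-g_j\|^2/(2\ell).
\end{equation}
This is nonnegative when $P$ is convex and $\ell$-smooth and $g_i=\nabla P(v_i)$. The converse is the interpolation theorem of~\citep{thg}. We include its proof because our families may be infinite.

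\begin{lemma}\label{lem:int}
If all slacks in a family of triples are nonnegative and $\|g_i\|\le G$, then there is a convex, $\ell$-smooth, $G$-Lipschitz function $P$ with $\nabla P(u_i+g_i/\ell)=g_i$ for all $i$.
\end{lemma}
\begin{proof}
The function $\Phi(u)=\sup_i\{\phi_i+\langle g_i,u-u_i\rangle\}$ satisfies $\Phi(u_i)=\phi_i$. It is convex and $G$-Lipschitz, and $g_i\in\partial\Phi(u_i)$. Take $P(v)=\min_u\{\Phi(u)+\frac\ell2\|v-u\|^2\}$.
\end{proof}

\begin{definition}[Fork]
Consider two sequences $(g_t^\pm,\phi_t^\pm)$ in $\rbb^k\times\rbb$, indexed by $0\le t\le T_1$ or by all $t\ge0$, and one more triple $*=(u_*,0,\phi_*)$. Put $v_t^\pm=-\sum_{s<t}H_{t,s}g_s^\pm$, and let $(t,\pm)$ denote the triple $(v_t^\pm-g_t^\pm/\ell,\,g_t^\pm,\,\phi_t^\pm)$. These data form a \emph{fork} if
\begin{enumerate}[(F1)]
\item $\|g_t^\pm\|\le1/4$ and $\|u_*\|\le1/2$;
\item $(t,+)=(t,-)$ for $t<T_0$;
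\item every slack is at least $-\delta$, and every slack involving a triple $(t,\pm)$ with $t>T_1$ is nonnegative.
\end{enumerate}
\end{definition}

\begin{lemma}[Transfer]\label{lem:tr}
Given a fork and $\sigma\in(0,1]$, there is an admissible problem in dimension $O(kn/\sigma^2)$ with the following property. Let $\hat w$ be any output whose values $w^\pm$ on the sequences $g^\pm$ satisfy $\|w^+-w^-\|\ge\sigma\sup_t\|v_t^+-v_t^-\|$. Then, for every dataset of size $n$ and all batches that cover by time $T_0$,
\[
F(\hat w)-F(w^*)\ge\frac\vartheta{64}\min\{1,\|w^+-w^-\|\}^2.
\]
\end{lemma}

\begin{proof}
Let $\mathcal D$ be uniform on $Z=\{1,\dots,2n\}$. The parameter is $(x,y)\in\rbb^{2n}\times\rbb^{kD}$, where $D=2\lceil32n/\sigma^2\rceil$. The block $x$ will record the set $A\subset Z$ of observed examples. The block $y$ will hold $D$ copies of the fork, whose branches spell a codeword for $A$.

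\smallskip\emph{Step 1: codewords.} There are vectors $\mathbf s_A\in\{\pm1\}^D$, for $A\subseteq Z$, with coordinate sum zero and
\[
|\langle\mathbf s_A,\mathbf s_{A'}\rangle|\le\sigma D/2\qquad(A\ne A').
\]
Indeed, draw the first half of each vector at random and append its negative. By Hoeffding's inequality, the probability that some pair fails is at most $16^ne^{-\sigma^2D/16}<1$.

Let $\mathbf g_{A,t}=D^{-1/2}(g_t^{\mathbf s_{A,i}})_{i\le D}$, and define $\mathbf v_{A,t}$ and $\mathbf w_A$ from $v_t^\pm$ and $w^\pm$ in the same way. Let $\mathbf u_*=D^{-1/2}(u_*,\dots,u_*)$. The \emph{$y$-triples} are
\[
\big(\mathbf v_{A,t}-\mathbf g_{A,t}/\ell,\ \mathbf g_{A,t},\ (\phi_t^++\phi_t^-)/2\big)\qquad\text{and}\qquad(\mathbf u_*,0,\phi_*).
\]
Each of their slacks is an average of $D$ slacks of the fork, so they inherit (F3).

\smallskip\emph{Step 2: recording.} Let $\kappa=\vartheta/(16nK^3)$, and let $e_z$ be the standard basis vectors of $\rbb^{2n}$. For each dataset and each covering batch sequence, define
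\begin{equation}\label{rec}
x_t=-\kappa\sum_{s<t}H_{t,s}\Big(\nabla\hub(x_s)+\frac1b\sum_{i\in J_s}\nabla\hub(x_s-e_{z_i}/2)\Big).
\end{equation}
Write $\omega_s=\frac1b\sum_{i\in J_s}e_{z_i}$. For $t\le T_1$, induction shows that $\|x_t\|_1\le\kappa K$ and that all arguments of $\hub$ lie in the unit ball. Hence $x_t=\kappa\sum_{s<t}H_{t,s}(\omega_s/2-2x_s)$. In particular, $x_t$ vanishes outside $A$, and
\[
\Big\|x_t-\frac\kappa2\sum_{s<t}H_{t,s}\omega_s\Big\|_1\le2\kappa^2K^2\le\zeta:=\frac\kappa{8nK}.
\]
Let $x'_s$ come from a second dataset and batch sequence, with observed set $A'$, and let $s,t\le T_1$. We obtain three separation properties.
\begin{enumerate}[(i)]
\item If $s\ne t$, the coordinate sums of $x_t$ and $x_s'$ differ by at least $\kappa/(2K)-2\zeta\ge\kappa/(4K)$. Thus $\|x_t-x'_s\|\ge\zeta$.
\item If $t\ge T_0$, every coordinate of $x_t$ in $A$ is at least $\kappa/(2nK)-\zeta\ge\zeta$. Thus $\|x_t-x_t'\|\ge\zeta$ when $A\ne A'$.
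\item The point $x^*=(1,\dots,1)/(8n)$ satisfies $\|x_t-x^*\|\ge\zeta$, since $A\ne Z$.
\end{enumerate}

\emph{Step 3: interpolation.} To each $x$ attach the triple that the function $\kappa\hub$ defines at $x$, as in Eq.~\eqref{slack}. These \emph{$x$-triples} have nonnegative slacks. For two points of the unit ball at distance at least $\zeta$, the slack is
\[
\frac\kappa2\Big(1-\frac\kappa\ell\Big)\|x-x'\|^2\ge\frac{\kappa\zeta^2}4=\delta.
\]
For every dataset, batch sequence and $t$, join the $x$-triple at $x_t$ with the $y$-triple $(A,t)$, by concatenating the vectors and adding the numbers. Also join the $x$-triple at $x^*$ with $(\mathbf u_*,0,\phi_*)$. Slacks add under joining.

All joined slacks are nonnegative. This follows from (F3) if one of the times exceeds $T_1$. In cases (i)--(iii), the $x$-slack is at least $\delta$ and the $y$-slack is at least $-\delta$. In the remaining case the two times equal some $t$, and either $A=A'$ or $t<T_0$. The two $y$-triples then coincide.

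Lemma~\ref{lem:int} gives a convex, $\ell$-smooth, $(\frac14+\kappa)$-Lipschitz function $P$ with
\[
\nabla P(x_t,\mathbf v_{A,t})=(\kappa\nabla\hub(x_t),\mathbf g_{A,t}),\qquad\nabla P(x^*,\mathbf u_*)=(\kappa x^*,0).
\]

\emph{Step 4: the loss.} Let $C_z$ be the closed convex hull of $\mathbf u_*$ and all $\mathbf v_{A,t}$ with $z\in A$. Define
\begin{equation}\label{loss}
f(x,y;z)=P(x,y)+\kappa\hub(x-e_z/2)+\vartheta\hub(\dist(y,C_z)).
\end{equation}
The function $\hub(\dist(\cdot,C_z))$ is the Moreau envelope of the distance to $C_z$, so it is convex, $1$-smooth and $1$-Lipschitz. The last two terms of Eq.~\eqref{loss} act on different blocks. Hence $f$ is convex and $(\ell+\vartheta)$-smooth, with Lipschitz constant at most $\frac14+2\kappa+\vartheta\le1$. The tangent plane of $P$ at $(x^*,\mathbf u_*)$ shows that $f$ is bounded below, and we add a constant to make it nonnegative.

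At $w^*=(x^*,\mathbf u_*)$, the population gradient of the first two terms is zero and the third term vanishes. So $w^*$ minimizes both parts of $F$. Since $\|w^*\|\le1$, the problem is admissible.

\smallskip\emph{Step 5: the risk.} For $z\in A$, the third term has zero gradient at $\mathbf v_{A,t}$. By induction and Eq.~\eqref{rec}, the method queries exactly $(x_t,\mathbf v_{A,t})$. The $y$-block of its output is therefore $\mathbf w_A$.

Let $e=(w^+-w^-)/2$, which we may assume is nonzero, and consider the unit vector $\mathbf n=D^{-1/2}(\mathbf s_{A,i}\,e/\|e\|)_{i\le D}$. Since $\mathbf s_A$ has coordinate sum zero, $\langle\mathbf n,\mathbf w_A\rangle=\|e\|$ and $\langle\mathbf n,\mathbf u_*\rangle=0$. For $A'\ne A$,
\[
\langle\mathbf n,\mathbf v_{A',t}\rangle\le\frac\sigma2\cdot\frac{\|v_t^+-v_t^-\|}2\le\frac{\|e\|}2.
\]
Thus $\dist(\mathbf w_A,C_z)\ge\|w^+-w^-\|/4$ for every $z\notin A$. These $z$ have total probability at least $1/2$, and the claim follows.
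\end{proof}

We construct forks in $\rbb\times\mathbb C=\rbb^3$, with $g_t^\pm=(p_t,\pm\xi_t)$. The first coordinate is a \emph{clock}, common to both branches, and the second is a \emph{signal}. Curvature along the clock will pay for changes in the signal's gradient. Write $\Delta a_t=a_{t+1}-a_t$ for any sequence, and put
\[
\bar c_t=-\sum_{s<t}H_{t,s}p_s,\qquad c_t=\bar c_t-p_t/\ell,\qquad q_t=-\sum_{s<t}H_{t,s}\xi_s-\xi_t/\ell.
\]

\begin{lemma}[Clock]\label{lem:clock}
The sequences $g_t^\pm$, $t\ge0$, extend to a fork under the following conditions.
\begin{enumerate}[(C1)]
\item $\xi_t=0$ for $t<T_0$, $p_0\ge-1/8$, $p_t\to0$ and $\sup_t|c_t|\le1/2$.
\item $\Delta p_t\ge2|\Delta\xi_t|$ and $\Delta c_t\ge|\Delta q_t|$ for all $t$.
\item Whenever $\xi_t\ne0$, there is an integer $1\le m\le\min\{t,T_1-t\}$ with
\[
\min\{p_{t+m}-p_t,\ p_t-p_{t-m}\}\ge16|\xi_t|
\]
such that either {\rm(a)} $\langle\xi_t,q_s\rangle\ge0$ for all $|s-t|<m$, or {\rm(b)} $|q_s|\le\min\{\delta,\Delta c_s\}$ for all $|s-t|<m$.
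\end{enumerate}
\end{lemma}

\begin{proof}
The conditions give $|\xi_t|\le|p_t|/16$ and $\|g_t^\pm\|\le1/4$. Write $u_t=(c_t,q_t)$ and $g_t=g_t^+$. Define $\phi_t^\pm=\phi_t$ by $\phi_0=0$ and $\Delta\phi_t=\frac12\langle g_t+g_{t+1},\Delta u_t\rangle$. Then (F2) holds. The slack from time $t$ to time $s$ within either branch is
\[
Q_{t,s}=\sum a_{ij}\langle\Delta g_i,\Delta u_j\rangle,
\]
where $a_{ii}=\frac12$ and $a_{ij}=1$ otherwise. The sum runs over $t\le i\le j<s$ if $s>t$, and over $s\le j\le i<t$ if $s<t$. By (C2), $\langle\Delta g_i,\Delta u_j\rangle\ge\frac12\Delta p_i\Delta c_j\ge0$. Hence $Q_{t,s}\ge0$.

The slack between opposite branches is $Q_{t,s}+2\langle\xi_t,q_s\rangle$. We may assume $\xi_t\ne0$. Let $s'$ be the integer in $(t-m,t+m)$ nearest to $s$. If $s\ge t+m$, keep only the terms with $t\le i<t+m$ and $s'\le j<s$. If $s\le t-m$, keep only those with $t-m\le i<t$ and $s\le j<s'$. In both cases, and trivially when $s=s'$, condition (C3) gives $Q_{t,s}\ge4|\xi_t||c_s-c_{s'}|$. Since $|q_s-q_{s'}|\le|c_s-c_{s'}|$,
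\[
Q_{t,s}+2\langle\xi_t,q_s\rangle\ge2\langle\xi_t,q_{s'}\rangle+2|\xi_t||c_s-c_{s'}|.
\]
In case (a) the right-hand side is nonnegative. In case (b) it is at least $-\delta$. It is also nonnegative when $s>T_1$, because then $c_s-c_{s'}\ge\Delta c_{s'}\ge|q_{s'}|$.

Finally, $\sum_t\|\Delta u_t\|<\infty$, so we may set $u_*=(\lim c_t,0)$ and $\phi_*=\lim\phi_t$. This gives (F1). The slack $Q(i,*)$ is the limit as $s\to\infty$ of the average of $Q(i,(s,+))$ and $Q(i,(s,-))$. The slack $Q(*,(s,\pm))$ is $\lim_tQ_{t,s}$. Both are nonnegative, which completes (F3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}\label{sec:pmain}}

Unrolling Eq.~\eqref{mom} gives $w_t=-\sum_{s<t}W_{t,s}g_s$, where
\begin{equation}\label{ker}
W_{t,s}=\eta\sum_{j=s}^{t-1}\pi_{s,j},\qquad H_{t,s}=(1-\gamma)W_{t,s}+\gamma W_{t+1,s}.
\end{equation}
Thus $H_{t,s}\ge\eta$ and $H_{t+1,s}-H_{t,s}\ge\eta\pi_{s,t+1}\ge0$ for $s<t$. This simplifies (C2). Suppose $|\xi_s|\le-p_s/16$ for all $s$, and $\Delta p_t\ge2|\Delta\xi_t|$. Then $\Delta c_t\ge\Delta\bar c_t-2\Delta p_t$ and $|\Delta q_t|\le\Delta\bar c_t/16+\Delta p_t$. Consequently,
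\begin{equation}\label{cone}
\Delta\bar c_t\ge4\Delta p_t\quad\Longrightarrow\quad\Delta c_t\ge\tfrac12\Delta\bar c_t\ge|\Delta q_t|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The signal will be an expanding spiral. It first turns quickly, in order to grow by a polynomial factor. It then slows down, in order to reach a constant radius.

\smallskip\emph{Step 1: definitions.} Take $\ell=1/2$, $T_1=6R$ and $K=36R^2$. Regularity follows from Eqs.~\eqref{memory} and~\eqref{ker}, since $R^{-2}\le\eta\le1$. We will choose a small universal constant $\mu$, and then a smaller one $\varepsilon$. Let $N=\lceil C_1\log(nR)\rceil\ge4$, with $C_1$ a large universal constant. If $C$ is large enough, the hypothesis gives $\sqrt\eta R\ge N/\varepsilon^2$.

Define a time scale and a phase by
\[
r_t=\varepsilon\max\{R/N,\ t-3R\},\qquad\Delta\varphi_t=1/r_t,\qquad\varphi_{4R}=0.
\]
The sequence $r_t$ is nondecreasing and $\varepsilon$-Lipschitz, and $1/(\varepsilon\sqrt\eta)\le r_t\le3\varepsilon R$ for $t\le6R$. Moreover, $\varphi_t\le-N$ for $t\le11R/4$, and $\varphi_t\ge\mu$ for $t\ge4R+2\mu\varepsilon R$. The sequence $e^{\varphi_t}/r_t$ is nondecreasing, and so
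\begin{equation}\label{env}
e^{\varphi_t}/r_t\le3/(\varepsilon R)\qquad\text{whenever }\varphi_t\le\mu.
\end{equation}

Let $\chi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\mu,\infty)$, and be linear in between. With $\lambda=1+2\mathrm i$, set
\[
\xi_t=a\,\chi(\varphi_t)e^{\lambda\varphi_t}\,\mathbf 1_{\{t\ge2R\}},\qquad p_t=-\bar p\,\min\Big\{1,\frac{(6R-t)_+}{5R}\Big\}.
\]
Here $\bar p=1/(80\eta R^2)$ and $a=c_1\mu\varepsilon\bar p$, with $c_1$ a small universal constant.

\smallskip\emph{Step 2: conditions {\rm(C1)} and {\rm(C2)}.} By Eq.~\eqref{memory}, $0\le c_t\le(36\eta R^2+2)\bar p\le1/2$. So (C1) holds.

We have $\Delta p_t=\bar p/(5R)$ for $R\le t<6R$, and $\Delta p_t=0$ otherwise. For $t\ge2R$, Eq.~\eqref{env} gives $|\Delta\xi_t|\lesssim a/(\mu\varepsilon R)$. The initial jump is $|\xi_{2R}|\le ae^{-N}\le a/R$. Thus $\Delta p_t\ge2|\Delta\xi_t|$ if $c_1$ is small.

If $\xi_t\ne0$, take $m=\lceil\mu r_t\rceil$. Then $[t-m,t+m]\subset[R,6R]$, and Eq.~\eqref{env} gives
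\[
\frac{m\bar p}{5R}\ge\frac{\mu\varepsilon\bar p\,e^{\varphi_t}}{15}\ge16|\xi_t|.
\]
This is the inequality in (C3), and it implies $|\xi_t|\le|p_t|/16$.

For $R\le t<6R$, keeping only the terms with $R/2\le s<R$ yields
\[
\Delta\bar c_t\ge\eta\bar p\lfloor R/2\rfloor(1-6/R)^{6R}\gtrsim\eta R\bar p.
\]
This exceeds $4\Delta p_t$, since $\eta R^2\ge\varepsilon^{-4}$. Now Eq.~\eqref{cone} proves (C2).

\smallskip\emph{Step 3: the alternative in {\rm(C3)}.} Let $\xi_t\ne0$ and $|s-t|<m$. Then $|s-t|\le R/4$ and $|\varphi_s-\varphi_t|\le2\mu$.

If $t<5R/2$, then $|q_s|\le(K+2)ae^{-N}$, whereas $\Delta c_s\ge2\bar p/(5R)$. So (b) holds when $C_1$ is large.

If $t\ge5R/2$, then $s-2R\ge r_s/\varepsilon$, and
\begin{equation}\label{riem}
-\frac{q_s}{\eta ar_s^2e^{\lambda\varphi_s}}=\frac1{r_s}\sum_{j=1}^{s-2R}\frac{H_{s,s-j}}{\eta r_s}\chi(\varphi_{s-j})e^{-\lambda(\varphi_s-\varphi_{s-j})}+\frac{2\chi(\varphi_s)}{\eta r_s^2}.
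\end{equation}
The last term is at most $2\varepsilon^2$. Put $x=j/r_s$. Eqs.~\eqref{memory} and~\eqref{ker} and the properties of $r_t$ give
\[
x(1-18\varepsilon x)\le\frac{H_{s,s-j}}{\eta r_s}\le x+\varepsilon,\qquad x\le\varphi_s-\varphi_{s-j}\le\frac x{1-\varepsilon x},
\]
the last inequality holding for $\varepsilon x<1$. The factor $\chi$ differs from $1$ only when $x\le3\mu$, so removing it changes the sum by $O(\mu)$. What remains is a Riemann sum of mesh at most $\varepsilon$, over a range of length at least $1/\varepsilon$. Its summands are dominated by $(x+1)e^{-x}$, and as $\varepsilon\to0$ they approach $xe^{-\lambda x}$ uniformly on bounded intervals. Hence Eq.~\eqref{riem} equals
\[
\int_0^\infty xe^{-\lambda x}\,dx+O(\mu)+o(1)=-\frac{3+4\mathrm i}{25}+O(\mu)+o(1).
\]
Here $o(1)\to0$ as $\varepsilon\to0$, uniformly in all other parameters. It follows that $\langle\xi_t,q_s\rangle$ is a positive multiple of
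\[
\operatorname{Re}\Big[e^{2\mathrm i(\varphi_s-\varphi_t)}\Big(\frac{3+4\mathrm i}{25}+O(\mu)+o(1)\Big)\Big]=\frac3{25}+O(\mu)+o(1).
\]
This is positive for small $\mu$ and $\varepsilon$, so (a) holds. By Lemma~\ref{lem:clock} we have a fork.

\smallskip\emph{Step 4: separation.} Let $T\ge6R$. The signal of $w_T^\pm$ is $\mp\sum_sW_{T,s}\xi_s$. The same Riemann-sum estimate at time $4R$, where $r_{4R}=\varepsilon R$, gives
\[
\sum_s\xi_s=a\varepsilon R\big(\lambda^{-1}+O(\mu)+o(1)\big),\qquad\sum_s|s-4R||\xi_s|\lesssim a\varepsilon^2R^2.
\]
By Eq.~\eqref{memory}, $W_{T,4R}\gtrsim\eta R$. The identity $W_{T,s}=\eta+\beta_{s+1}W_{T,s+1}$ gives $|W_{T,s}-W_{T,s+1}|\le36\eta$ for $2R\le s<5R$. Therefore, for universal $c_2,C_2>0$,
\[
\Big|\sum_sW_{T,s}\xi_s\Big|\ge\eta a\varepsilon R^2(c_2-C_2\varepsilon).
\]
For small $\varepsilon$ this is a positive universal constant. The signal of every $v_t^\pm$ has modulus at most $\bar c_t/16\le1$. So Lemma~\ref{lem:tr} applies with a universal $\sigma$, simultaneously for all $T\ge6R$.
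\end{proof}

\subsection{Proof of Corollary \ref{cor}\label{sec:pcor}}

\begin{proof}
Part 2 is Theorem~\ref{thm:main} with $T_0=1$. Since $\sum_sW_{T,s}\le\eta T^2$, Lemma~\ref{lem:slow} gives $\ecal_n(w_T)\gtrsim\min\{1,\tau^{-2}\}$.

For the upper bound, let $d_t$ be the difference of the iterates $w_t$ on two neighboring datasets, and let $m_t=d_t-d_{t-1}$. Then
\[
\|m_{t+1}\|\le\|m_t\|+\eta(\|d_t\|+\|m_t\|+2/n).
\]
Hence $\|d_t\|+\|m_t\|/\sqrt\eta+2/n$ grows by a factor of at most $1+3\sqrt\eta$ per step. It follows that $\|d_t\|\le\epsilon:=2e^{3\tau}/n$ for $t\le T$.

Put $E_t=F_S(w_t)-F_S(w^*)$ and $y_t=w_t+\frac{t-1}2(w_t-w_{t-1})$. The standard one-step inequality for Nesterov's method~\citep{tseng}, which holds for any comparison point, is
\[
(t+2)^2E_{t+1}+\frac2\eta\|y_{t+1}-w^*\|^2\le t(t+2)E_t+\frac2\eta\|y_t-w^*\|^2.
\]
Summing gives $(T+1)^2E_T+\sum_{t=1}^{T-1}E_t\le2/\eta$. By Lemma~\ref{lem:stab}, $\ebb E_t\ge\ebb F(w_t)-F(w^*)-\epsilon\ge-\epsilon$. Therefore
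\[
\ecal_n(w_T)\le2\tau^{-2}+4e^{3\tau}/n.
\]
This proves Part 1. Taking $\eta=1$ and $T=\max\{1,\lfloor\frac14\log n\rfloor\}$ proves the upper bound in Part 3. For its lower bound, $\eta<n^{-20}$ forces $\tau\le1$. For larger $\eta$, either $\tau\le21C\log n$ or Part 2 applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:below} and Theorem \ref{thm:above}\label{sec:pconst}}

Put $\alpha=\beta/(1-\beta)-\gamma\beta$. Then $0\le\alpha(1-\beta)\le1$ and $\eta/\eta^*=\bar\eta(1+2\alpha)/2$.

\begin{proof}[Proof of Theorem \ref{thm:below}]
Let $m_t=w_t-w_{t-1}$ and $y_t=v_t+\alpha m_t$. The method becomes
\[
y_{t+1}=y_t-\bar\eta g_t,\qquad m_{t+1}=\beta m_t-(1-\beta)\bar\eta g_t.
\]
For $V_t=\|y_t\|^2+\frac\alpha{1-\beta}\|m_t\|^2$, expanding the squares gives
\begin{equation}\label{lyap}
V_{t+1}-V_t=-2\bar\eta\big(\langle g_t,v_t\rangle-\theta\|g_t\|^2\big)-\alpha(1+\beta)\|m_t+\bar\eta g_t\|^2.
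\end{equation}
By linearity, this identity also holds for the difference of two runs. If both use the same convex $1$-smooth function, their differences satisfy $\langle g_t,v_t\rangle\ge\|g_t\|^2$. So for $\theta\le1$, each step is nonexpansive in the seminorm $\sqrt V$.

Replacing an example that occurs $k_t$ times in $J_t$ changes the batch gradient by at most $2k_t/b$. This adds at most $2\sqrt2\,\bar\eta k_t/b$ to $\sqrt V$. Since $\ebb k_t=b/n$ and $\|v_t\|\le\sqrt{2V_t}$, the stability bound follows.

Now apply Eq.~\eqref{lyap} to a single run, with the origin moved to $w^*$. The batch gradient has variance at most $1/b$, so
\[
\sum_{t<T}\ebb\langle\nabla F_S(v_t),v_t-w^*\rangle\le\frac1{2\bar\eta}+\frac{\theta T}b+\theta\sum_{t<T}\ebb\|\nabla F_S(v_t)\|^2.
\]
Let $g^*=\nabla F_S(w^*)$, $\epsilon=4\bar\eta T/n$ and $D_t=\langle\nabla F_S(v_t)-g^*,v_t-w^*\rangle$. We have $\ebb\|g^*\|^2\le1/n$. Lemma~\ref{lem:stab}, with $\psi(w;z)=\langle\nabla f(w^*;z),w-w^*\rangle$, gives $|\ebb\langle g^*,v_t-w^*\rangle|\le\epsilon$. Since $D_t\ge\|\nabla F_S(v_t)-g^*\|^2$,
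\[
\theta\|\nabla F_S(v_t)\|^2\le\sqrt\theta\,D_t+\|g^*\|^2/(1-\sqrt\theta).
\]
Together these inequalities yield
\[
\frac{1-\sqrt\theta}T\sum_{t<T}\ebb D_t\le\frac1{2\bar\eta T}+\frac\theta b+\frac1{(1-\sqrt\theta)n}+\epsilon.
\]
By convexity and Lemma~\ref{lem:stab}, $\ebb F(v_t)-F(w^*)\le\ebb D_t+2\epsilon$. Averaging over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
In this proof, constants may depend on $\eta,\beta,\gamma$. By Eq.~\eqref{ker}, $H_{t,t-j}=H_j:=\bar\eta-\eta\alpha\beta^{j-1}$. For complex $|\lambda|>1$,
\[
\hat H(\lambda):=\sum_{j\ge1}H_j\lambda^{-j}=\frac{\bar\eta}{\lambda-1}-\frac{\eta\alpha}{\lambda-\beta}.
\]
On the unit circle, $\operatorname{Re}\frac1{\lambda-1}=-\frac12$ for $\lambda\ne1$. As $\lambda\to1$ along the circle, the real part of the right-hand side therefore tends to $-\bar\eta(\frac12+\alpha)=-\eta/\eta^*<-1$. By continuity, we can fix $\ell\in[1/2,1)$ and $|\lambda|>1$ with $\operatorname{Re}\hat H(\lambda)<-1/\ell$. The same inequality holds for all partial sums with at least some number $j_0$ of terms.

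Let $U=2T_0+\lceil C_1\log n\rceil$, $T_1=U+1$ and $K=\max\{1,1/\eta,\bar\eta T_1\}$. Set $\xi_t=a\lambda^{t-U}$ for $T_0\le t\le U$, and $\xi_t=0$ otherwise. With $\eta'=\min\{\eta,1\}$, define the clock by
\[
p_{U+1}=-\frac{128a}{\eta'},\qquad\Delta p_t=\begin{cases}16(|\xi_t|+|\xi_{t+1}|),&t\le U,\\ \eta'|p_t|/4,&t>U.\end{cases}
\]
Then $\sum_t|\xi_t|=O(a)$ and $\sum_t|p_t|=O(aU)$. So (C1) holds for $a=c_1/U$ with $c_1$ small. Since $\Delta\bar c_t\ge\eta|p_t|\ge4\Delta p_t$, Eq.~\eqref{cone} gives (C2), and also $\Delta c_t\ge64a$ for $t\le U$.

In (C3) take $m=1$. For $T_0\le t\le U$,
\[
q_t=-\xi_t\Big(\sum_{j=1}^{t-T_0}H_j\lambda^{-j}+\frac1\ell\Big).
\]
Thus (a) holds for $t\ge T_0+j_0$. For smaller $t$ we have $|q_t|=O(a|\lambda|^{-T_0-C_1\log n})$, and (b) holds if $C_1$ is large. So we have a fork.

The signals of $v_t^+$ and $w_t^+$ are $O(a)$ at all times. After time $U$ they converge geometrically to $-\bar\eta\sum_s\xi_s$, whose modulus is
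\[
\bar\eta a\,\frac{|1-\lambda^{-(U-T_0+1)}|}{|1-\lambda^{-1}|}\ge\frac{\bar\eta a}4.
\]
For $T$ at least a large multiple of $U$, the signals of $w_T^+$ and $\bar v_T^+$ therefore have modulus at least $\bar\eta a/8$. Lemma~\ref{lem:tr}, with a constant $\sigma$, gives excess risk $\Omega(U^{-2})$.
\end{proof}

\section{Proofs on Linear Methods\label{sec:plin}}

\subsection{Proof of Theorem \ref{thm:conv}}

\begin{proof}
Take $\ell=1/2$, $T_0=1$ and $T_1=T$. Let $P$ and $P'$ be the two empirical risks, where $P$ has a minimizer $u_*$ with $\|u_*\|\le1/2$. Everywhere, $\|\nabla P-\nabla P'\|\le\varepsilon:=1/(2m)$.

Let $g^+_t$ be the gradients along the run on $P$, and let $v_t'$ be the run on $P'$. Set $g_0^-=g_0^+$ and $g_t^-=\nabla P'(v_t')$ for $t\ge1$. Then $\|v_t^--v_t'\|\le K\varepsilon$, and so $\|g_t^\pm-\nabla P(v_t^\pm)\|\le2K\varepsilon$.

Put $\phi_t^\pm=P(v_t^\pm)-\|g_t^\pm\|^2$ and $\phi_*=P(u_*)$. Any two of the points $v_t^\pm,u_*$ are within distance $K$, and all gradients have norm at most $1/4$. Comparing Eq.~\eqref{slack} with its value at the exact gradients of $P$, we see that every slack is at least
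\[
-2K^2\varepsilon-4K\varepsilon\ge-2^{-23}n^{-5}K^{-11}=-\delta.
\]
Thus we have a fork, and $\|v_T^+-v_T^-\|\ge r-K\varepsilon\ge r/2$. Apply Lemma~\ref{lem:tr} with $\sigma=\|v_T^+-v_T^-\|/\max_t\|v_t^+-v_t^-\|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:silver}}

\begin{proof}
Here $H_{t,s}=\eta_s\ge\sqrt2$. Take $\ell=3/4$, $U=2^{k-1}-1$, $T_1=U+1$ and $K=\varrho^k\le(T+1)^2$. Call $t$ \emph{active} if $T_0<t\le U$ and $4$ divides $t+1$. The time $U$ is active, and there are at least $T/24-1$ active times.

We use a real signal. Write $\bar q_t=-\sum_{s<t}\eta_s\xi_s$. Choose $\xi_{T_0}>0$, set $\xi_t=\ell\bar q_t$ at active times, and set $\xi_t=0$ at all other times. At an active time $\eta_t\ge2+\sqrt2$, so
\[
|\bar q_{t+1}|=(\ell\eta_t-1)|\bar q_t|\ge\tfrac32|\bar q_t|.
\]
Scale $\xi_{T_0}$ so that $|\xi_U|=a:=\varrho^{-k}/512$. Then $\sum_t|\xi_t|\le4a$ and $\xi_{T_0}\le a(2/3)^{T/24-2}$.

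Let $p_t=0$ for $t>U$, and $\Delta p_t=16(|\xi_t|+|\xi_{t+1}|)$ for all $t$. Then $|p_0|\le128a$, which gives (C1). Since $\eta_t>1/\ell$ and $|p_t|\ge|\xi_t|$, condition (C2) follows from
\[
\Delta c_t=\Big(\eta_t-\frac1\ell\Big)|p_t|+\frac{|p_{t+1}|}\ell,\qquad\Delta q_t=-\Big(\eta_t-\frac1\ell\Big)\xi_t-\frac{\xi_{t+1}}\ell.
\]
In (C3) take $m=1$. At active times $q_t=0$, so (a) holds. At $t=T_0$ we have $|q_t|=\xi_{T_0}/\ell$ and $\Delta c_t\ge16a$, so (b) holds for $T\ge C\log n$.

The signal stops moving after time $U+1$, and its final modulus is its largest. As $\eta_U=1+\varrho^{k-2}$, this modulus is $(\eta_U-1/\ell)a\gtrsim1$. Lemmas~\ref{lem:clock} and~\ref{lem:tr}, with $\sigma=1$, finish the proof.
\end{proof}

\section{Conclusion\label{sec:con}}

Smoothness and convexity protect SGD from overfitting when it reuses data, but they do not protect its standard accelerations. Nesterov's method and the silver schedule can have constant excess risk after logarithmically many full-batch steps. Constant momentum loses polynomial rates at an explicit step size. Behind these results is a general fact: an unstable linear method can be made to amplify a codeword of its own training set. The limit on passes in~\citep{cotter,lan} and the regularization in~\citep{ak22} thus guard against a real failure.

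Our results have limitations. The hard problem depends on the step size and momentum, so we do not cover parameters selected from the data. For constant momentum above the threshold, the lower bound weakens as the covering time grows, and we do not know the correct rate for small batches. Finally, Theorem~\ref{thm:conv} loses a polynomial factor in the sample size, and it is open whether this loss is necessary.

\end{document}
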